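# Asymptotic Performance of Complex Joint $M$-estimators of Location and Scatter, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint $M$-estimators of location and scatter are a standard robust tool for complex elliptical data. Their limiting law is known when the dimension $m$ is fixed and the sample size $N$ grows. In this letter, we let $m$ be as large as a constant fraction of $N$. We prove a Berry–Esseen bound for linear statistics of these estimators, with explicit center and covariances and without moment assumptions. For radial laws that do not concentrate, such as the $t$- and $K$-laws, the error is $N^{-1/2}$ up to logarithms, uniformly in $m$ and in the statistic. The threshold on $m/N$ is sharp. The fixed-dimension formulas remain valid for $m=o(\sqrt N)$, and in general no further.

## I. Introduction

Adaptive processing of heavy-tailed data often relies on Maronna's $M$-estimators [2], [3]. For Complex Elliptically Symmetric (CES) data with known location, their limiting law is given in [4], [5]. Mériaux, Ren, El Korso, Breloy and Forster [1] treated the joint estimation of location and scatter, and showed that the two estimates are asymptotically Gaussian and independent. These results keep $m$ fixed and give no rate.

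In growing dimension, Dümbgen [6] expanded Tyler's estimator for $m/N\to0$. For $m$ proportional to $N$ and known location, Couillet, Pascal and Silverstein [7] approximated Maronna's estimator in spectral norm under moment and tail conditions, and left its fluctuations open. Concentration bounds followed in [8], [9]. Second order results exist for bilinear forms of the regularized Tyler estimator with known location [10], for a location test in which that estimator is computed about the hypothesized center [11], and for strongly convex regularized regression [12]. None of them covers the joint estimator of [1].

In this letter, we extend the theorem of [1] to all dimensions up to a sharp threshold proportional to $N$, with the classical rate up to logarithms. The center and the covariances acquire corrections that depend on $m/N$. In exchange, we need more regular weight functions than [1]. Equation (2) below, the comparison matrix $S$ and the condition $c\phi_\infty<1$ come from [7]. We also use geodesic convexity [13], in the quantitative manner of [14], and the reweighting step of [3].

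In the following, $\langle\omega_n\rangle=N^{-1}\sum_n\omega_n$ and $\|\omega\|_N=\langle|\omega_n|^2\rangle^{1/2}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Hermitian matrices are compared in the Loewner order, and $A^\circ=A-m^{-1}\operatorname{tr}(A)I$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_DN^{-D}$ for every $D$. We write $\xi\prec b$, or $\xi=O_\prec(b)$, if $|\xi|\le b\log^kN$ w.o.p. for an absolute constant $k$. Such bounds are uniform in the sample index $n$. The complex Gaussian law with covariance $\Sigma$ and pseudo-covariance $\Omega$ is $\mathcal{GCN}(0,\Sigma,\Omega)$, and $K_m$ is the commutation matrix.

## II. Problem setup

We observe $N$ i.i.d. CES vectors $z_n=t_e+\sqrt{\tau_n}\,\Lambda^{1/2}w_n$. Here $w_n$ is uniform on the sphere of radius $\sqrt m$ in $\mathbb C^m$, and $\tau_n>0$ is independent of $w_n$. We write the weights of [1] as $u_1(s)=v(s^2/m)$ and $u_2(s)=u(s/m)$. With $y_n=z_n-t$ and $x_n=x_n(t,M)=y_n^HM^{-1}y_n/m$, the estimator $(\hat t,\widehat M)$ solves
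$$\mathcal G(t,M):=\langle v(x_n)y_n\rangle=0,\qquad \mathcal H(t,M):=\langle u(x_n)y_ny_n^H\rangle=M. \tag{1}$$
Let $c=m/N$, $\phi(x)=xu(x)$ and $\phi_\infty=\sup\phi$. We assume:

- **(A1)** The functions $u,v:[0,\infty)\to(0,\infty)$ are fixed, nonincreasing and $C^2$. For $j=0,1,2$, both $(1+x)^{1+j}u^{(j)}(x)$ and $(1+x)^{1/2+j}v^{(j)}(x)$ are bounded. Moreover $xv(x)$ is nondecreasing, $\phi'>0$ and $\phi_\infty>1$.
- **(A2)** $m\ge2$ and $c\phi_\infty\le1-\delta$ for a fixed $\delta>0$.
- **(A3)** The law of $\log\tau$, which may depend on $m$ and $N$, belongs to a fixed tight family.

Constants $C$ depend only on $u$, $v$, $\delta$ and this family. Note that $u(x)\asymp(1+x)^{-1}$, that $-u\le xu'\le0$, and that $m\le(1-\delta)N$.

Define a number $\gamma>0$ and a function $X$ of $\tau$ by
$$\frac{X}{1-c\phi(X)}=\gamma\tau,\qquad \mathbb E\,\phi(X)=1. \tag{2}$$
They exist and are unique by monotonicity. We have $(1-c\phi_\infty)\gamma\tau\le X\le\gamma\tau$, so (A3) gives $\gamma\asymp1$. Set
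$$\mu=\mathbb E[\tau u(X)],\quad M_c=\mu\Lambda,\quad P=\frac{\tau u(X)}{\mu},\quad \beta=\mathbb E\Big[v(X)+\frac{Xv'(X)}m\Big].$$
Then $1\le\gamma\mu\le(1-c\phi_\infty)^{-1}$ and $\beta\ge\frac12\mathbb Ev(X)\ge C^{-1}$.

Replacing $(\tau,\Lambda,\gamma)$ by $(\tau/\mu,\mu\Lambda,\gamma\mu)$ leaves the data, $X$, $P$ and $M_c$ unchanged. By affine equivariance, we may therefore work in *normalized coordinates*, where $t_e=0$, $M_c=I$, $z_n=\sqrt{\tau_n}w_n$ and
$$P=\tau u(X)=\frac{\phi(X)}{\gamma(1-c\phi(X))},\quad \mathbb EP=1,\quad X\asymp\tau,\quad X=\tau(1+O(c)). \tag{3}$$
Proofs use these coordinates unless stated otherwise. We write $X_n$, $P_n$ and $\phi_n=\phi(X_n)$ for the values at $\tau_n$, and set
$$S=\langle P_nw_nw_n^H\rangle,\qquad Y_n=w_nw_n^H-I.$$

## III. Consistency of the joint $M$-estimator

**Theorem III.1.** *Under (A1)–(A3), the system (1) has exactly one solution w.o.p. In normalized coordinates, $C^{-1}I\le\widehat M\le CI$ w.o.p., and*
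$$|\hat t|+\|\widehat M-S\|_F+\|\widehat M-I\|\prec\sqrt c .$$

We use two lemmas, both proved in the Appendix.

**Lemma III.1.**

*(i) For a Haar unitary $U$, Hermitian $A,B$ and $q\ge2$,*
$$\big\|\operatorname{tr}(AUBU^H)-m^{-1}\operatorname{tr}A\operatorname{tr}B\big\|_{L^q}\le Cq\,\|A^\circ\|_F\|B^\circ\|_F/m .$$
*In particular, $\|w_1^HAw_1-\operatorname{tr}A\|_{L^q}\le Cq\|A^\circ\|_F$.*

*(ii) Let $b_n=b(\tau_n)$ be real with $|b|\le C$. Then $\langle b_n\rangle-\mathbb Eb\prec N^{-1/2}$ and*
$$|\langle b_nw_n\rangle|+\|\langle b_nw_nw_n^T\rangle\|+\|\langle b_nw_nw_n^H\rangle-\mathbb E[b]I\|\prec\sqrt c, \tag{4}$$
$$\sup_{\|B\|_F\le1}|\langle b_n(w_n^HBw_n)w_n\rangle|\prec m/\sqrt N, \tag{5}$$
$$\sup_{\|B\|_F\le1}\Big\|\langle b_n\operatorname{tr}(Y_nB)Y_n\rangle-\frac{m\,\mathbb Eb}{m+1}B^\circ\Big\|_F\prec\frac m{\sqrt N}+\frac{m^2}N. \tag{6}$$

*(iii) W.o.p., $\|\langle w_nw_n^H\rangle\|\le C$. For each fixed $\eta>0$ there is a constant $L\ge1$ such that, w.o.p., at most $\eta^2N$ of the $\tau_n$ lie outside $[1/L,L]$, and $\|\langle1_{\tau_n>L}w_nw_n^H\rangle\|^{1/2}\le\sqrt c+\eta$.*

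*(iv) For fixed $\eta,L,R>0$ there is a constant $\kappa>0$ such that, w.o.p., $\langle1_{n\in\mathcal I}\,y_ny_n^H\rangle\ge\kappa I$ for all $|t|\le R$ and all $\mathcal I\subset\{n:\tau_n\in[1/L,L]\}$ with $|\mathcal I|\ge m+\eta N$.*

**Lemma III.2.** *W.o.p., $C^{-1}I\le S\le CI$. Moreover $\|S-I\|\prec\sqrt c$, and $\tilde x_n:=x_n(0,S)=X_n(1+O_\prec(N^{-1/2}))$.*

*Proof of Theorem III.1.* We take $N$ large and work on the events of the lemmas. Let $\varepsilon=N^{-1/2}\log^kN$, with $k$ a sufficiently large absolute constant.

*Step 1: all solutions are bounded.* If $M\le\ell I$, then $\sqrt{\tau_n}\le\sqrt{\ell x_n}+|t|$. Hence
$$\sqrt{u(x_n)\tau_n}\le\sqrt{\ell\phi_\infty}+C|t|,\qquad v(x_n)\sqrt{\tau_n}\le C(\sqrt\ell+|t|).$$
Take $\eta\le1$ and $L$ as in Lemma III.1(iii). Split the matrix with columns $\sqrt{u(x_n)/N}\,y_n$ into the contributions of $t$, of the $z_n$ with $\tau_n\le L$, and of the other $z_n$. With $C$ independent of $\eta$ and $L$, this gives
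$$\|\mathcal H(t,M)\|^{1/2}\le C\sqrt L+C|t|+(\sqrt{1-\delta}+C\eta)\sqrt\ell . \tag{7}$$

Now let $(t,M)$ solve (1) and put $\ell=\|M\|$. Taking the trace of $M^{-1}\mathcal H=I$ gives $\langle\phi(x_n)\rangle=1$. Fix $x_*$ with $\phi(x_*)>1$. At least $\rho N$ indices satisfy $x_n\le x_*$, where $\rho=1-1/\phi(x_*)$, so $\langle v(x_n)\rangle\ge C^{-1}$. Since $|\langle\omega_nw_n\rangle|\le C\|\omega\|_N$ for every $\omega$, the identity $\langle v(x_n)\rangle t=\langle v(x_n)z_n\rangle$ yields
$$|t|\le C\sqrt L+C\eta(\sqrt\ell+|t|).$$
For a small fixed $\eta$, this and (7) give $|t|+\|M\|\le C$.

*Step 2: a working region.* By Lemma III.2 and (4), $|\mathcal G(0,S)|\le\min(C,\sqrt m\,\varepsilon)$. Fix a constant $R\ge1$ that bounds both $4|\mathcal G(0,S)|/\beta$ and $|t|$ for all solutions. For $|t|\le R$, the vectors $\check y_n=y_n/\sqrt{1+\tau_n}$ satisfy $|\check y_n|^2\le Cm$ and $\|\langle\check y_n\check y_n^H\rangle\|\le C$. By the Cauchy–Schwarz inequality and duality,
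$$|\langle\omega_n\check y_n\rangle|\le C\|\omega\|_N,\quad \|(\check y_n^HB\check y_n)_n\|_N\le C\sqrt m\|B\|_F,\quad \|\langle\omega_n\check y_n\check y_n^H\rangle\|_F\le C\sqrt m\|\omega\|_N. \tag{8}$$

Let $K\ge\|S^{-1}\|$ be a constant. There are constants $0<\ell_-\le1/K$ and $\ell_+\ge\|S\|$ such that, for $|t|\le R$,
$$M\le\ell_+I\ \Rightarrow\ \mathcal H(t,M)\le\ell_+I,\qquad m^{-1}\operatorname{tr}M^{-1}\le K+1\ \Rightarrow\ \mathcal H(t,M)\ge\ell_-I. \tag{9}$$
The first implication follows from (7). The hypothesis of the second gives $\langle x_n/(1+\tau_n)\rangle\le C$. By Markov's inequality and Lemma III.1(iii), at least $(1-\delta/2)N$ indices then have $x_n\le C$ and $\tau_n\in[1/L,L]$ for a constant $L$. Lemma III.1(iv) applies to this set.

Let $\mathcal M=\{\ell_-I\le M\le\ell_+I\}$ and $\mathcal R=\{|t|\le R\}\times\mathcal M$. On the convex set $\mathcal R$ we have $1+x_n\asymp1+\tau_n$. Differentiate along a line in $\mathcal R$ with $|\dot t|+\|\dot M\|_F=1$. With $Q=M^{-1}$,
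$$m\dot x_n=y_n^H\dot Qy_n-2\Re(y_n^HQ\dot t),\qquad m\ddot x_n=y_n^H\ddot Qy_n-4\Re(y_n^H\dot Q\dot t)+2\dot t^HQ\dot t .$$
Since $\|\dot Q\|_F+\|\ddot Q\|_F\le C$, (8) gives
$$\max_n\frac{|\dot x_n|}{1+\tau_n}\le C,\qquad \Big\|\frac{\dot x}{1+\tau}\Big\|_N+\Big\|\frac{\ddot x}{1+\tau}\Big\|_N\le\frac C{\sqrt m}. \tag{10}$$
From (A1), (8) and (10), we deduce $\|\dot{\mathcal H}\|_F\le C$ and
$$|\ddot{\mathcal G}|=\big|\langle(v''(x_n)\dot x_n^2+v'(x_n)\ddot x_n)y_n\rangle-2\langle v'(x_n)\dot x_n\rangle\dot t\big|\le C/\sqrt m. \tag{11}$$
By polarization, the differential of $\mathcal G$ is $Cm^{-1/2}$-Lipschitz on $\mathcal R$.

*Step 3: the scatter equation.* For $|t|\le R$, let
$$F_t(M)=\log\det M+m\Big\langle\int_0^{x_n}u\Big\rangle .$$
Along the geodesic $M_s=M^{1/2}e^{sE}M^{1/2}$, with $E$ Hermitian, the derivative of $F_t$ at $s=0$ is $\operatorname{tr}[EM^{-1/2}(M-\mathcal H)M^{-1/2}]$. Put $k_n=e^{-sE/2}M^{-1/2}y_n$. Then $x_n''=|Ek_n|^2/m$ and $x_n'^2\le x_nx_n''$, so
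$$\frac{d^2}{ds^2}F_t(M_s)\ge\langle\phi'(x_n)|Ek_n|^2\rangle .$$
By Lemma III.1(iv), this is positive for $E\ne0$, and is at least $C^{-1}\|E\|_F^2$ when $M_s\in\mathcal M$. In particular, $\mathcal H(t,M)=M$ has at most one positive definite solution.

Let $M(t)$ minimize $F_t$ on $\mathcal M$. This set is geodesically convex, because weighted geometric means are monotone. For $M\in\mathcal M$, Taylor's formula on the geodesic from $M$ to $M(t)$ gives
$$0\ge-C\|E\|_F\|\mathcal H(t,M)-M\|_F+C^{-1}\|E\|_F^2 .$$
As $\|E\|\le C$, it follows that
$$\|M(t)-M\|_F\le C\|\mathcal H(t,M)-M\|_F. \tag{12}$$
Lemma III.2 and (8) give $\|\mathcal H(0,S)-S\|_F\le\sqrt m\,\varepsilon$. Hence
$$\|M(t)-S\|_F\le C(|t|+\sqrt m\,\varepsilon). \tag{13}$$

Let $\mathcal B=\{|t|\le\min(R,r\sqrt m)\}$, where $r>0$ is a small constant. For $t\in\mathcal B$, (13) gives $m^{-1}\operatorname{tr}M(t)^{-1}\le K+C(r+\varepsilon)\le K+1$. By (9), $M_+=\mathcal H(t,M(t))$ lies in $\mathcal M$. Since $\int_0^xu$ is concave,
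$$F_t(M_+)-F_t(M(t))\le\log\det(M(t)^{-1}M_+)+m-\operatorname{tr}(M(t)^{-1}M_+).$$
The right side is negative unless $M_+=M(t)$. Thus $M(t)$ solves the scatter equation. Applying (12) to $M=M(t')$ shows that $\|M(t)-M(t')\|_F\le C|t-t'|$ on $\mathcal B$.

*Step 4: the location equation.* At $(0,S)$ we have $\dot{\mathcal G}=-\langle v(\tilde x_n)\rangle\dot t+\langle v'(\tilde x_n)\dot x_nz_n\rangle$. By (8) and (10), replacing $\tilde x_n$ by $X_n$ costs $O_\prec(N^{-1/2})$. The second term then becomes
$$\frac1m\langle\tau_n^{3/2}v'(X_n)(w_n^H\dot Qw_n)w_n\rangle-\frac1m\big\langle\tau_nv'(X_n)\big(w_nw_n^HQ\dot t+w_nw_n^T\overline{Q\dot t}\big)\big\rangle .$$
By (3)–(5) and $\|Q-I\|\prec\sqrt c$, this equals $-m^{-1}\mathbb E[Xv'(X)]\dot t+O_\prec(N^{-1/2})$. So $|\dot{\mathcal G}+\beta\dot t|\le\varepsilon$ at $(0,S)$, for all unit directions.

Put $g(t)=\mathcal G(t,M(t))$. Integrating along segments of $\mathcal R$ and using (11) and (13), we get, for $t,t'\in\mathcal B$,
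$$|g(t)-g(t')+\beta(t-t')|\le C(r+\varepsilon)|t-t'|,$$
$$|g(t)-\mathcal G(0,S)+\beta t|\le Cm^{-1/2}(|t|+\sqrt m\,\varepsilon)^2. \tag{14}$$
For small $r$, the map $t\mapsto t+g(t)/\beta$ is a $\frac12$-contraction. By (14) and the choice of $R$, $|g(0)|/\beta$ is at most half the radius of $\mathcal B$. The map therefore has exactly one fixed point $\hat t\in\mathcal B$, and $|\hat t|\le2|g(0)|/\beta\prec\sqrt c$. With $\widehat M=M(\hat t)$, the stated bounds follow from (13) and Lemma III.2.

*Step 5: there is no other solution.* If $r\sqrt m\ge R$, Step 1 finishes the proof. Otherwise $m\le C$. Apply Lemma III.1(iv) to the indices with $x_n\le x_*$ and $\tau_n\in[1/L,L]$, of which there are at least $\rho N/2$ for a suitable $L$. It shows that all solutions lie in a compact set $\{|t|\le R,\ C^{-1}I\le M\le CI\}$. On this set, $v(x_n)y_n$ is bounded and Lipschitz in $(t,M)$, uniformly in $z_n$. Hoeffding's inequality on a finite net shows that $\sup|\mathcal G-\mathbb E\mathcal G|$ is w.o.p. below any fixed positive number. It thus suffices to prove $|\mathbb E\mathcal G(t,M)|\ge C^{-1}|t|$ on this set.

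Let $t\neq0$ and $Q=M^{-1}$. For $s\in\mathbb C$, put $y=z_1-st$, $x=y^HQy/m$ and $f(s)=\mathbb E\int_{x_1(0,M)}^{x}v$. Since $xv'\ge-v$,
$$\frac14\Delta f=\mathbb E\Big[\frac{v(x)}m\,t^HQt+\frac{v'(x)}{m^2}|y^HQt|^2\Big]\ge\mathbb E\Big[\frac{v(x)}m\Big(t^HQt-\frac{|y^HQt|^2}{y^HQy}\Big)\Big].$$
The inner difference equals $\min_{a\in\mathbb C}(t-ay)^HQ(t-ay)$. It is at least $C^{-1}|t|^2|z_1^\perp|^2/|y|^2$, where $\perp$ denotes the component orthogonal to $t$. As $\mathbb E|w_1^\perp|^2=m-1\ge1$, (A3) gives $\Delta f\ge C^{-1}|t|^2$ for $|s|\le1$. The function $f$ is radial because $z_1$ is circular. By Green's formula, its radial derivative at $s=1$ is at least $C^{-1}|t|^2$. This derivative is $-\frac2m\Re(t^HQ\,\mathbb E\mathcal G)$, which proves the claim. ∎

## IV. Asymptotic distribution of the joint $M$-estimators

### A. Main theorem

With $X$, $P$, $\mu$ and $\beta$ as in Section II, define
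$$\alpha=\frac{\mathbb E[\tau v(X)^2]}\mu,\qquad a_1=\frac{m\,\mathbb E[P^2]}{m+1},\qquad a_2=\mathbb E[X\phi'(X)],$$
$$J=\frac{1-c\phi(X)}{1+cX^2u'(X)},\qquad \lambda=-\frac{\mathbb E[J\tau Xu'(X)]}{\mu\,\mathbb E[JX\phi'(X)]},\qquad \chi=P-1+\lambda(\phi(X)-1),$$
$$\sigma_1=\frac{a_1(m+1)^2}{(m+a_2)^2},\qquad \sigma_2=\mathbb E[\chi^2]-\frac{\sigma_1}m .$$
Here $\delta\le J\le1$, $0<a_2\le1$, $0\le\lambda\le C$ and $|\chi|\le C$.

We call the radii *spread* if, for a fixed $L$, two independent copies satisfy
$$\mathbb P\big(\tau,\tau'\in[1/L,L],\ |\tau-\tau'|\ge1/L\big)\ge1/L.$$
This holds uniformly in $m$ for the $t$- and $K$-distributions with fixed parameters. When (1) does not have exactly one solution, the estimator may be defined arbitrarily.

**Theorem IV.1.** *Assume (A1)–(A3). Let $\mathbf a\sim\mathcal{CN}(0,\Sigma_t)$ and $\mathbf b\sim\mathcal{GCN}(0,\Sigma_M,\Sigma_MK_m)$ be independent, with*
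$$\Sigma_t=\frac\alpha{\beta^2}M_c,\qquad \Sigma_M=\sigma_1M_c^T\otimes M_c+\sigma_2\operatorname{vec}(M_c)\operatorname{vec}(M_c)^H .$$
*For a deterministic vector $p$ and a deterministic Hermitian matrix $A$, let*
$$T_N=\sqrt N\big(\Re[p^H(\hat t-t_e)]+\operatorname{tr}[A(\widehat M-M_c)]\big),\qquad T=\Re[p^H\mathbf a]+\operatorname{vec}(A)^H\mathbf b .$$
*If $V=\operatorname{Var}T>0$, then for an absolute constant $k$,*
$$\sup_{s\in\mathbb R}|\mathbb P(T_N\le s)-\mathbb P(T\le s)|\le C\,\frac{\log^kN}{\sqrt N}\Big(1+\frac{|\operatorname{tr}(AM_c)|}{\sqrt V}\Big). \tag{15}$$
*If the radii are spread, the right side is at most $CN^{-1/2}\log^kN$, uniformly in $m$, $t_e$, $\Lambda$, $p$ and $A$.*

Setting $c=0$ in the definitions gives $X=\sigma\tau$, where $\mathbb E\phi(\sigma\tau)=1$. It also gives $M_c=M_e:=\sigma^{-1}\Lambda$, $P=\phi(X)$ and $\chi=(\phi(X)-1)/a_2$. Then
$$\sigma_2=a_2^{-2}\Big[(a_1-1)-a_1(a_2-1)\frac{m+(m+2)a_2}{(m+a_2)^2}\Big],$$
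and all the constants are those of [1].

Without the spread condition, the last factor of (15) equals $1$ when $\operatorname{tr}(AM_c)=0$. By (18) below, it is at most $1+C\sqrt{\operatorname{rank}A}$ when $\operatorname{rank}A\le m/2$. For Gaussian data with $m\asymp N$, the theorem thus covers entries and bilinear forms, but it gives no nondegenerate limit for $A=M_c^{-1}$.

### B. Proof of Theorem IV.1

We expand the estimators in norm, use unitary invariance to reduce the remainders in each fixed direction, and apply the Berry–Esseen theorem.

*1) Expansions in norm.*

**Lemma IV.1.** *In normalized coordinates, the remainders*
$$r_1=\hat t-\frac{\langle v(X_n)z_n\rangle}\beta,\qquad r_2=\frac{\operatorname{tr}\widehat M}m-1-\langle\chi_n\rangle,\qquad r_3=\widehat M^\circ-\frac{m+1}{m+a_2}\langle P_nY_n\rangle$$
*satisfy*
$$|r_1|\prec\sqrt m/N,\qquad |r_2|\prec1/N,\qquad \|r_3\|_F\prec m/N. \tag{16}$$

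*Proof.* See Appendix D. ∎

*2) Remainders in a fixed direction.* The event that (1) has exactly one solution is invariant under $z_n\mapsto Uz_n$ for unitary $U$. Set $r_1=0$ and $r_3=0$ outside this event. By equivariance, $(r_1,r_3)$ has the law of $(Ur_1,Ur_3U^H)$, where $U$ is an independent Haar matrix. Apply Lemma III.1(i) conditionally, with $q=\log^2N$, to the pairs $(pp^H,r_1r_1^H)$ and $(A,r_3)$. With (16), this gives
$$p^Hr_1\prec|p|/N,\qquad \operatorname{tr}(Ar_3)\prec\|A^\circ\|_F/N .$$
Consequently,
$$T_N=\sqrt N\langle\xi_n\rangle+O_\prec\Big(\frac{|p|+\|A^\circ\|_F+|\operatorname{tr}A|}{\sqrt N}\Big), \tag{17}$$
where the $\xi_n$ are i.i.d. and
$$\xi_n=\frac{v(X_n)}\beta\Re(p^Hz_n)+\frac{m+1}{m+a_2}P_n\,w_n^HA^\circ w_n+\chi_n\operatorname{tr}A .$$

*3) Gaussian approximation.* The three terms of $\xi_n$ are centered. They are uncorrelated, because only the first is odd in $w_n$ and the second has mean zero given $\tau_n$. Since $\mathbb E(w_1^HA^\circ w_1)^2=\frac m{m+1}\|A^\circ\|_F^2$,
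$$\mathbb E\xi_1^2=\frac\alpha{2\beta^2}|p|^2+\sigma_1\|A^\circ\|_F^2+\mathbb E[\chi^2](\operatorname{tr}A)^2=V. \tag{18}$$
The first two coefficients are at least $C^{-1}$. By Lemma III.1(i) and the boundedness of $\sqrt\tau\,v(X)$, $P$ and $\chi$,
$$\mathbb E|\xi_1|^3\le C\big(|p|^3+\|A^\circ\|_F^3+|\operatorname{tr}A|^3\,\mathbb E\chi^2\big)\le CV^{3/2}\big(1+|\operatorname{tr}A|/\sqrt V\big).$$
The Berry–Esseen theorem, (17) and the boundedness of the standard Gaussian density give (15).

Finally, differentiating (2) gives $dX/d\tau=JX/\tau$. So $P$ and $\phi(X)$ increase with $\tau$, at a rate at least $C^{-1}$ on $[1/L,L]$. As $\lambda\ge0$, spread radii satisfy $\mathbb E\chi^2\ge C^{-1}$. Then $|\operatorname{tr}A|\le C\sqrt V$ by (18). ∎

## V. Range of validity

We first determine how far the fixed-dimension formulas can be used.

**Proposition V.1.** *Assume (A1)–(A3) and spread radii.*

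*(i) If $m=o(\sqrt N)$, the left side of (15) still tends to zero when $M_c$, $\Sigma_t$ and $\Sigma_M$ are replaced by their values at $c=0$.*

*(ii) For the Student weights $u(x)=v(x)=(1+\nu)/(\nu+x)$ with $\nu>0$ fixed, we have $M_c-M_e=bM_c$ with $b\asymp m/N$. The centering at $M_e$ is therefore valid for the diagonal entries of $\widehat M$ only if $m=o(\sqrt N)$.*

*Proof.* (i) From $\mathbb E\phi(X)=\mathbb E\phi(\sigma\tau)$ we get $(1-c\phi_\infty)\gamma\le\sigma\le\gamma$. Hence $X=\sigma\tau(1+O(c))$ and $M_e=(1+O(c))M_c$. By (A1), the three coefficients in (18) differ by $O(c)$ from their values at $c=0$, and they are bounded below. The change of center shifts $T_N/\sqrt V$ by $O(m/\sqrt N)$.

(ii) Let $\vartheta=\tau/X=[\gamma(1-c\phi(X))]^{-1}$. For these weights,
$$(1+\nu)(P-\phi(\tau))=\phi(X)(\vartheta-1)\phi(\tau).$$
Under the probability measure $\phi(X)\,d\mathbb P$, the variable $\vartheta$ has mean $\mathbb EP=1$. With primes denoting an independent copy, it follows that
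$$2(1+\nu)(1-\mathbb E\phi(\tau))=\mathbb E\big[\phi(X)\phi(X')(\vartheta-\vartheta')(\phi(\tau)-\phi(\tau'))\big].$$
The integrand is nonnegative, and is at least $c/C$ on the event defining spread radii. So $\mathbb E\phi(\sigma\tau)-\mathbb E\phi(\tau)\ge c/C$. Since $0\le x\phi'(x)\le\phi_\infty$, we get $\log\sigma\ge c/C$, and thus $b=1-1/\sigma\asymp c$. By Theorem IV.1, $\sqrt N(\widehat M-M_e)_{ii}/(M_c)_{ii}$ is approximately Gaussian, with mean $\sqrt Nb$ and variance of order one. ∎

Next, the threshold in (A2) cannot be raised without a moment assumption.

**Proposition V.2.** *Assume (A1) and $c\phi_\infty\ge1+\delta$. If $\tau$ has a fixed law with $\mathbb E\tau=\infty$, any sequence of solutions of (1) satisfies $m^{-1}\operatorname{tr}(\Lambda^{-1}\widehat M)\to\infty$ in probability.*

*Proof.* Take $t_e=0$ and $\Lambda=I$. From $\widehat M\ge N^{-1}u(x_n)y_ny_n^H$ we get $c\phi(x_n)\le1$. Hence $x_n\le C$ and $u(x_n)\ge C^{-1}$ for all $n$. Moreover $|y_n|^2+|y_{n'}|^2\ge\frac m2(\sqrt{\tau_n}-\sqrt{\tau_{n'}})^2$. Therefore
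$$\frac{\operatorname{tr}\widehat M}m\ge\frac1{CN}\sum_{j\le N/2}(\sqrt{\tau_{2j}}-\sqrt{\tau_{2j-1}})^2 .$$
The summands are i.i.d. with infinite mean. ∎

## VI. Conclusion

We proved that complex joint $M$-estimators remain asymptotically Gaussian, with independent location and scatter parts, for dimensions up to a sharp threshold proportional to the sample size. The corrected center $M_c$ is in general needed once $m$ reaches the order $\sqrt N$. The smoothness and scaling in (A1) exclude Huber's and Tyler's weights, as well as Student weights whose degrees of freedom stay fixed as $m\to\infty$.

## Appendix: Proofs of the lemmas

### A. Proof of Lemma III.1

We use three published results.

- Haar measure on a product of unitary groups $U(m)$ satisfies a logarithmic Sobolev inequality with constant $6/m$ for the Frobenius metric [15, Theorem 15, and tensorization]. Hence a $\sqrt m$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/12}$.
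- By [16], this inequality implies $\|f-\mathbb Ef\|_{L^q}\le C\sqrt{q/m}\,\||\nabla f|\|_{L^q}$ for $q\ge2$.
- Let $Z_n$ be independent matrices with dimensions at most $N^2$, with $\|Z_n\|\le\varrho$ and $\|\mathbb EZ_nZ_n^H\|,\|\mathbb EZ_n^HZ_n\|\le s^2$. The matrix Bernstein inequality [17, Theorem 1.6] gives $\|\langle Z_n-\mathbb EZ_n\rangle\|\prec s/\sqrt N+\varrho/N$.

(i) We may take $A$ and $B$ traceless. Then $\operatorname{tr}(AUBU^H)$ is centered, and its gradient has norm at most $2\|AUB\|_F$. The function $\|AUB\|_F$ has second moment $\|A\|_F^2\|B\|_F^2/m$ and Lipschitz constant $\|A\|\|B\|$. Its $L^q$ norm is thus at most $C\sqrt{q/m}\,\|A\|_F\|B\|_F$. A second use of the moment inequality proves the claim. The particular case is $B=\operatorname{diag}(m,0,\dots,0)$.

(ii) We use the standard identity $\mathbb E|w_1^HBw_1|^2=\frac m{m+1}(\|B\|_F^2+|\operatorname{tr}B|^2)$. Apply the Bernstein inequality with $(\varrho,s^2)$ of order $(1,1)$ for the scalar bound, $(m,m)$ for (4), $(m^{3/2},m^2)$ for (5), and $(m^2,m^2)$ for (6).

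(iii) Condition on the $\tau_n$. For a unit vector $\omega$, the variable $|\sum\omega_nw_n|$ has mean at most $\sqrt m$. It is $\sqrt m$-Lipschitz in the Haar matrices generating the $w_n$, so it exceeds $\sqrt m+s$ with probability at most $e^{-s^2/12}$. A $\frac12$-net gives the first claim. For a fixed set $\mathcal I$ with $|\mathcal I|\le\epsilon N$, an $\epsilon$-net with at most $(3/\epsilon)^{2\epsilon N}$ points gives, w.o.p.,
$$\|\langle1_{n\in\mathcal I}w_nw_n^H\rangle\|^{1/2}\le\frac{\sqrt c+6\sqrt{\epsilon\log(3/\epsilon)}}{1-\epsilon}.$$
Choose $\epsilon\le\eta^2$ small, and then $L$ with $\mathbb P(\tau\notin[1/L,L])\le\epsilon/2$. Hoeffding's inequality concludes.

(iv) This is the usual small-ball and net argument [18]. Condition on the $\tau_n$. For a unit vector $p$, the variable $p^Hw_n$ has density $\frac{m-1}{\pi m}(1-|s|^2/m)^{m-2}\le1/\pi$ on the disc $|s|^2\le m$. For fixed $\mathcal I$, $p$ and $s\in\mathbb C$, the volume formula for a ball gives
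$$\mathbb P\Big(\sum_{n\in\mathcal I}|p^Hz_n-s|^2\le\epsilon^2N\Big)\le\frac{(L\epsilon^2N)^{|\mathcal I|}}{|\mathcal I|!}\le e^N(L\epsilon^2)^{|\mathcal I|}.$$
By (iii), the map $(p,s)\mapsto\langle1_{n\in\mathcal I}|p^Hz_n-s|^2\rangle^{1/2}$ is w.o.p. $C_L$-Lipschitz for all $\mathcal I$. Take a union bound over the sets $\mathcal I$ and over an $\epsilon/(2C_L)$-net of $\{|p|=1,|s|\le R\}$. The total probability is at most $C_{L,R}^N\epsilon^{2(\eta N-1)}$, which is exponentially small for a small fixed $\epsilon$. Taking $s=p^Ht$ gives the claim with $\kappa=\epsilon^2/4$. ∎

### B. Proof of Lemma III.2

A subscript $(n)$ means that the $n$th summand is omitted. Set
$$Q=S^{-1},\quad Q_n=S_{(n)}^{-1},\quad e=\frac{\operatorname{tr}Q}m,\quad e_n=\frac{w_n^HQ_nw_n}m,\quad f_n(s)=\frac{P_ns}{1+cP_ns}.$$
By (3), $f_n(\gamma)=\phi_n$ and $\gamma f_n'(\gamma)=\pi_n$, where $\pi_n:=\phi_n(1-c\phi_n)$.

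Lemma III.1(ii)–(iv) gives $C^{-1}I\le S_{(n)}\le S\le CI$ w.o.p., and $\|S-I\|+\|Q_n-I\|\prec\sqrt c$. Thus $\|Q_n^\circ\|_F\prec m/\sqrt N$. The matrix $Q_n$ is independent of $w_n$, and $Q_n-Q$ has rank one and norm at most $Cc$. Lemma III.1(i) therefore gives $e_n-e\prec N^{-1/2}$.

By the Sherman–Morrison formula, $Qw_n=Q_nw_n/(1+cP_ne_n)$. Hence $\langle f_n(e_n)\rangle=m^{-1}\operatorname{tr}(SQ)=1$. On the other hand, $\langle f_n(\gamma)\rangle=1+O_\prec(N^{-1/2})$, and $\langle f_n'\rangle\ge C^{-1}$ on bounded subsets of $[0,\infty)$. It follows that
$$|e-\gamma|+|e_n-\gamma|\prec N^{-1/2}. \tag{19}$$
Since $\tilde x_n=\tau_ne_n/(1+cP_ne_n)$ and $X_n=\tau_n\gamma/(1+cP_n\gamma)$, the lemma is proved. ∎

### C. Two trace estimates

Let $h_n=h(\tau_n)$ be real, with $|h|\le C$ and $\mathbb E[h_1\pi_1]=0$. Put $S_h=\langle h_nP_nw_nw_n^H\rangle$. We show that
$$D_n:=m^{-1}P_nw_n^H(h_nQ-QS_hQ)w_n=h_n\pi_n+O_\prec(N^{-1/2}), \tag{20}$$
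$$\Gamma:=m^{-1}\operatorname{tr}(S_hQ)=\langle h_n\phi_n\rangle+O_\prec(N^{-1}). \tag{21}$$

Let $e_n^h=m^{-1}w_n^HQ_nS_{h,(n)}Q_nw_n$ and $e^h=m^{-1}\operatorname{tr}(QS_hQ)$. The matrix $Q_nS_{h,(n)}Q_n$ is within $O_\prec(\sqrt c)$ of $\mathbb E[hP]I$ in operator norm. It differs from $QS_hQ$ by a matrix of rank at most three and norm at most $Cc$. As above, $e_n^h-e^h\prec N^{-1/2}$. The Sherman–Morrison formula gives
$$D_n=\frac{P_n(h_ne_n-e_n^h)}{(1+cP_ne_n)^2}=(h_n-e^h/\gamma)\pi_n+O_\prec(N^{-1/2}).$$
Now $\langle D_n\rangle=0$ exactly, $\langle h_n\pi_n\rangle\prec N^{-1/2}$, and $\langle\pi_n\rangle\ge C^{-1}$ w.o.p. Hence $e^h\prec N^{-1/2}$, which proves (20).

For (21), add $N^{-2}I$ to $S$ and $S_{(n)}$ before inverting. W.o.p. this changes $\Gamma$, $e$, $e_n$ and $e_n^h$ by $O(N^{-2})$, and it bounds them surely by a power of $N$. By Markov's inequality, their $\prec$ estimates then pass to conditional expectations. We have
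$$\Gamma-\frac{\operatorname{tr}(S_{h,(n)}Q_n)}m=\frac1N\,\frac{P_n(h_ne_n-e_n^h)}{1+cP_ne_n}=\frac{h_n\phi_n}N+O_\prec(N^{-3/2}).$$
So, up to a remainder $O_\prec(N^{-3/2})$, $\Gamma$ does not depend on $w_n$.

Let $\mathbb E_\tau$ denote expectation given all the $\tau_n$, and reveal $w_1,\dots,w_N$ in turn. Only the $n$th remainder contributes to the $n$th martingale difference of $\Gamma$. Truncating these remainders at $N^{-3/2}\log^kN$ changes the martingale by $O(N^{-D})$ in $L^1$, for every $D$. Azuma's inequality then gives $\Gamma-\mathbb E_\tau\Gamma\prec1/N$.

Next, $\Gamma=\langle h_nf_n(e_n)\rangle$ and $\mathbb E_\tau e_n=\mathbb E_\tau[m^{-1}\operatorname{tr}Q_n]=\mathbb E_\tau e+O_\prec(1/N)$. Expanding $f_n$ at $\gamma$ and using (19),
$$\mathbb E_\tau\Gamma=\langle h_n\phi_n\rangle+\gamma^{-1}\langle h_n\pi_n\rangle(\mathbb E_\tau e-\gamma)+O_\prec(1/N).$$
Both random factors of the middle term are $O_\prec(N^{-1/2})$. This proves (21).

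### D. Proof of Lemma IV.1

*Location.* By (14), $|\beta\hat t-\mathcal G(0,S)|\prec\sqrt m/N$. The difference $\mathcal G(0,S)-\langle v(X_n)z_n\rangle$ is the average of the vectors $(v(\tilde x_n)-v(X_n))z_n$, whose norms are $O_\prec(\sqrt{m/N})$. Multiplying the $z_n$ by independent random signs changes neither their law nor any $\tilde x_n$ or $X_n$. The Bernstein inequality for these signs bounds the average by $O_\prec(\sqrt m/N)$. This proves the bound on $r_1$.

*Reduction to the weights.* Put
$$\hat x_n=x_n(\hat t,\widehat M),\quad \Delta_n=\hat x_n-X_n,\quad d_n=\frac{\Delta_n}{1+\tau_n},\quad \theta_n=\frac{u(\hat x_n)}{u(X_n)}-1 .$$
Theorem III.1, Lemma III.2 and (10) give $\|d\|_N\prec N^{-1/2}$. Since $1+\hat x_n\asymp1+X_n\asymp1+\tau_n$, we have $1+\theta_n\asymp1$, $|\theta_n|\le C|d_n|$, and
$$\theta_n=\frac{u'(X_n)}{u(X_n)}\Delta_n+O(d_n^2),\qquad \phi(\hat x_n)-\phi_n=\phi'(X_n)\Delta_n+O(d_n^2). \tag{22}$$

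For a bounded real $h$ and $s\in[0,1]$, let $S_h(s)=\langle h_n(1+s\theta_n)P_nw_nw_n^H\rangle$. Write $S(s)$ when $h=1$. With $\zeta=\langle h_nu(\hat x_n)z_n\rangle$,
$$\langle h_nu(\hat x_n)(z_n-\hat t)(z_n-\hat t)^H\rangle-S_h(1)=-\zeta\hat t^H-\hat t\zeta^H+\langle h_nu(\hat x_n)\rangle\hat t\hat t^H. \tag{23}$$
By (4) and (8), $|\zeta|\prec\sqrt c$. The matrix (23) thus has rank at most two and norm $O_\prec(c)$.

*Scale.* Let $h$ be as in Appendix C, and $\Gamma(s)=m^{-1}\operatorname{tr}[S_h(s)S(s)^{-1}]$. Applying (23) to $h$ and to $1$ gives $\langle h_n\phi(\hat x_n)\rangle=\Gamma(1)+O_\prec(1/N)$. We have $S(s)\asymp I$, and (8) gives $\|S_h'(s)\|_F+\|S'(s)\|_F\le C\sqrt m\|\theta\|_N$. Hence $|\Gamma''|\le C\|\theta\|_N^2\prec1/N$. Also $\Gamma'(0)=\langle\theta_nD_n\rangle$. From (20), (21) and the Cauchy–Schwarz inequality,
$$\big\langle h_n[\phi(\hat x_n)-\phi_n-\pi_n\theta_n]\big\rangle\prec1/N .$$
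By (22), the expression in square brackets is $u(X_n)(1+cX_n^2u'(X_n))\Delta_n+O(d_n^2)$. We choose
$$h=\frac{\tau u'(X)+\lambda\phi'(X)}{u(X)(1+cX^2u'(X))}.$$
This function is bounded, and $\mathbb E[h_1\pi_1]=\mathbb E[JX(\tau u'(X)+\lambda\phi'(X))]=0$ by the definition of $\lambda$. Using (22) again,
$$\langle P_n\theta_n\rangle+\lambda\langle\phi(\hat x_n)-\phi_n\rangle\prec1/N .$$
Now $\langle\phi(\hat x_n)\rangle=1$, and (23) gives $m^{-1}\operatorname{tr}\widehat M=\langle P_n(1+\theta_n)\rangle+O_\prec(1/N)$. This proves the bound on $r_2$.

*Shape.* In this part, matrix remainders are measured in Frobenius norm. By (23),
$$\widehat M^\circ=\langle P_nY_n\rangle+\langle P_n\theta_nY_n\rangle+O_\prec(c).$$
It therefore suffices to show that
$$\langle P_n\theta_nY_n\rangle=\frac{1-a_2}{m+1}\widehat M^\circ+O_\prec(c). \tag{24}$$
Theorem III.1 gives $\|\widehat M^\circ\|_F\prec m/\sqrt N$. By (6) with $b=1$, simultaneously for all $\omega$,
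$$\|\langle\omega_nY_n\rangle\|_F\prec(1+m/\sqrt N)\|\omega\|_N. \tag{25}$$
If $m\ge\sqrt N$, both sides of (24) are therefore $O_\prec(c)$.

Suppose $m<\sqrt N$, and put $E=\widehat M-I$. Since $|\hat t|+\|E\|\prec\sqrt c$, expanding $\widehat M^{-1}$ and using (3) gives
$$\Delta_n=-\frac{X_n}m\,w_n^HEw_n-\frac2m\Re(z_n^H\hat t)+O_\prec(c(1+\tau_n)).$$
In particular $d_n^2\prec c$. Define the bounded variables $b=-\tau Xu'(X)$ and $\tilde b=-2\tau^{3/2}u'(X)$. Since $w_n^HEw_n=\operatorname{tr}E+\operatorname{tr}(Y_n\widehat M^\circ)$, (22) and (25) give
$$\langle P_n\theta_nY_n\rangle=\frac{\operatorname{tr}E}m\langle b_nY_n\rangle+\frac1m\langle b_n\operatorname{tr}(Y_n\widehat M^\circ)Y_n\rangle+\frac1m\langle\tilde b_n\Re(w_n^H\hat t)Y_n\rangle+O_\prec(c).$$

The bound on $r_2$ gives $m^{-1}\operatorname{tr}E\prec N^{-1/2}$, and (4) gives $\|\langle b_nY_n\rangle\|_F\prec m/\sqrt N$. So the first term is $O_\prec(c)$. By the adjoint form of (5), the third term is $O_\prec(|\hat t|/\sqrt N)=O_\prec(c)$. Finally, $\mathbb Eb=-\mathbb E[X^2u'(X)]+O(c)=1-a_2+O(c)$. By (6), the second term equals $\frac{1-a_2}{m+1}\widehat M^\circ+O_\prec(c)$. This proves (24). ∎
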